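# Non-decomposable Performance Measures without Dual Variables: How Many Points Does an Update Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Fast stochastic methods for performance measures such as F-measure and G-mean carry something besides the model from one update to the next: a dual variable, a challenge level, or a running confusion matrix. The usual justification is that an update computed from a mini-batch alone is biased. We ask how much of this bias is unavoidable.

For smooth functions of the true positive and negative rates we give an exact answer. Bias-free updates from $k$ points exist if and only if the measure is quasi-concave and the slope of its level curves is a rational function of degree less than $k$. F-measure, the Jaccard coefficient, G-mean and Q-mean need exactly two points, and H-mean needs exactly three. The resulting method, **SPARE**, keeps no auxiliary variable and converges at the rate $T^{-1/2}$.

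For the minimum of the two rates, no batch size suffices. The least possible bias is $\Theta(e^{-\pi\sqrt k})$, far below the $k^{-1/2}$ of the usual mini-batch gradient. Nevertheless, for general concave rewards, every method that reweights gradients without keeping state has worst-case error $\Omega(T^{-1/4})$ after $T$ samples. This is tight, whereas one dual variable gives $T^{-1/2}$.

## 1 Introduction

Classifiers for imbalanced data are commonly judged by a nonlinear function $\Psi(P,N)$ of their true positive rate $P$ and true negative rate $N$. The gradient of such a measure weights the two classes by the partial derivatives of $\Psi$. These weights depend on population quantities, so a single data point does not supply them.

There are two standard responses. One estimates the weights afresh from a mini-batch at every step. The other learns them alongside the model. Narasimhan, Kar and Jain [14] took the second route, with the primal-dual method SPADE for concave measures and the alternating method STAMP for pseudo-linear ones. Their case against the first route was that a finite batch introduces bias. They pointed to the $T^{-1/4}$ guarantee of the mini-batch method of [9], against $T^{-1/2}$ for SPADE on Lipschitz measures.

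That comparison concerns one way of using a batch. It leaves open whether a better use of the same points would make the auxiliary variables unnecessary. There is room for this, since an update need not estimate the gradient. It only has to point the right way on average. We settle the question for every measure listed in [14]. The dividing line turns out not to be the one between concave and pseudo-linear measures.

**Smooth Performance Measures** (see Table 1). The mean of an update computed from $k$ points is a polynomial in the data distribution. We show that bias can be removed exactly when the measure is quasi-concave and some polynomial vector field is normal to its level curves. The least batch size is then one more than the least degree of such a field (Theorem 5). The lower bound allows arbitrary computation on the batch. The matching method is projected stochastic ascent with polynomial class weights (Theorem 6).

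**The Min Performance Measure.** For $\min\{P,N\}$, minimizing the bias is equivalent, up to constants, to approximating $|x|$ by rational functions. Hence $\Theta(\log^2(1/\epsilon))$ points per update are necessary and sufficient for bias $\epsilon$ (Theorem 7). One might then expect a rate close to $T^{-1/2}$. Our last result rules this out (Theorem 9). It covers signed weights, random batch sizes, and rules and step sizes that change arbitrarily with time. For this measure, auxiliary state reduces the sample complexity from $\epsilon^{-4}$ to $\epsilon^{-2}$.

## 2 Related Works

Later methods for non-decomposable measures keep auxiliary state, as those of [14] do. Examples are running thresholds [4], Lagrange multipliers [13], running confusion matrices [10] and cached outputs [12]. Stochastic compositional optimization likewise tracks the inner expectation [18].

Among methods without such state, Hu, Zhang, Chen and He [8] analyze the plug-in mini-batch gradient. For convex objectives with a Lipschitz outer function, they obtain bias $O(k^{-1/2})$ and sample complexity $O(\epsilon^{-4})$. Their matching lower bound is for an oracle whose bias is prescribed, so it does not limit other uses of the batch. Indeed, Theorem 7 removes nearly all of that bias, and Theorem 9 needs a different argument. Multilevel Monte Carlo [3] reduces bias through random batch sizes. Levy, Carmon, Duchi and Sidford [11] analyze it for distributionally robust objectives and give a case where it brings no improvement. Theorem 9 applies to all such reweighting estimators at once.

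The closest precursor of Theorem 5 is the work of Casalaina-Martin, Frongillo, Morgan and Waggoner [5]. They ask how many observations a loss needs in order to elicit the *value* of a statistic. Like us, they use the classical fact that the expectation of a function of $k$ samples is a polynomial of degree at most $k$ [7]. Their obstruction is that level sets must be algebraic. For *optimizing* a measure this is neither necessary nor sufficient. The measure $P^aN^{1-a}$ needs only two points even for irrational $a\in(0,1)$, while no batch size suffices for $\sqrt P+\sqrt N$.

Several of our tools are borrowed. Estimating a product from independent samples is the double sampling device of Baird [1]. Gemp, Chen and McWilliams [6] combine it with clearing denominators to obtain unbiased updates for generalized eigenvalue problems. The fast rational approximation of $|x|$ is due to Newman [16], and its sharp form to Stahl [17]. Beigel, Reingold and Spielman [2] used Newman's construction in complexity theory, where a positive denominator can also be discarded. The hard instance for Theorem 9 is built from the extreme-coordinate function of Nemirovski and Yudin [15].

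## 3 Problem Setting

Data points $z=(\mathbf x,y)$ with $y\in\{-1,+1\}$ are drawn i.i.d. from a distribution $\mathcal D$. The proportion $p\in(0,1)$ of positives is fixed and known, and $\theta=(1-p)/p$. Models lie in a compact convex set $\mathcal W\subset\mathbb R^d$ with Euclidean projection $\Pi_{\mathcal W}$.

A *reward* $r(w;z)$ is concave in $w$ and comes with a supergradient $\nabla r(w;z)$. Linear classifiers are the case where it depends only on $y$ and $w^\top\mathbf x$. We normalize so that $\|w\|$, $|r|$ and $\|\nabla r\|$ are at most $2$ on $\mathcal W$. Following [14], let
$$r^+(w;z)=\frac{\mathbf 1(y=1)}{p}\,r(w;z),\qquad r^-(w;z)=\frac{\mathbf 1(y=-1)}{1-p}\,r(w;z).$$
Their expectations are the rates $u(w)=(P(w),N(w))$. We assume that $u(w)$ lies in $Q=(0,1)^2$ for all $w\in\mathcal W$. An *instance* is a triple $(\mathcal D,r,\mathcal W)$ with these properties. Given a link function $\Psi:Q\to\mathbb R$, the error of a model is
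$$\operatorname{err}(w)=\sup_{w^*\in\mathcal W}\Psi(u(w^*))-\Psi(u(w)).$$

**Definition 1 (Update Rule and Bias).** A *$k$-point rule* is a bounded, possibly randomized map $G(w;z_1,\dots,z_k)\in\mathbb R^d$, specified for every dimension and reward function. It may use $\Psi$ and $p$, but does not otherwise depend on $\mathcal D$ or on $\mathcal W$. Let $g(w)$ be its mean on i.i.d. points. A model $w\in\mathcal W$ is a *rest point* if
$$\langle g(w),w'-w\rangle\le0\quad\text{for all }w'\in\mathcal W.$$
The *bias* of $G$ is the supremum of $\operatorname{err}(w)$ over all instances and all their rest points. We write $\operatorname{bias}_k(\Psi)$ for the infimum of the bias over $k$-point rules.

A rule is run as $w\leftarrow\Pi_{\mathcal W}(w+\eta G)$, so that $\mathcal W$ enters only through the projection, as in SPADE. Rest points are the fixed points of the averaged update $w\mapsto\Pi_{\mathcal W}(w+\eta g(w))$. Zero bias means that this update stops only at optimal models.

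## 4 Smooth Performance Measures

We call $\Psi$ *smooth* if it is infinitely differentiable on $Q$ and both partial derivatives $\Psi_P,\Psi_N$ are positive there. Every measure tabulated in [14] is smooth, except Min. A *field* is a pair $V=(A,B)$ of real polynomials in $(P,N)$, and its degree is the larger of their total degrees.

**Definition 2 (Degree of a Measure).** The *degree* $\deg\Psi$ of a smooth measure is the least degree of a nonzero field with $A\Psi_N=B\Psi_P$ on $Q$. It is infinite if there is no such field.

In other words, one writes $\Psi_P/\Psi_N$ as a fraction $A/B$ in lowest terms. Table 1 lists the outcome.

**Table 1.** Measures, their fields of least degree, and the least batch size with zero bias. All of these measures are concave or pseudo-linear, and hence quasi-concave.

| Name | Expression | Field $(A,B)$ | Points |
|---|---|---|---|
| Gower–Legendre | $\frac{P+\theta N}{\sigma(1+\theta)+(1-\sigma)(P+\theta N)}$ | $(1,\ \theta)$ | 1 |
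| F$_\beta$-measure | $\frac{(1+\beta^2)P}{\beta^2+\theta+P-\theta N}$ | $(\beta^2+\theta-\theta N,\ \theta P)$ | 2 |
| Jaccard | $\frac{P}{1+\theta-\theta N}$ | $(1+\theta-\theta N,\ \theta P)$ | 2 |
| G-mean | $\sqrt{PN}$ | $(N,\ P)$ | 2 |
| Q-mean | $1-\sqrt{\frac{(1-P)^2+(1-N)^2}{2}}$ | $(1-P,\ 1-N)$ | 2 |
| H-mean | $\frac{2PN}{P+N}$ | $(N^2,\ P^2)$ | 3 |
| Power mean, integer $q<0$ | $\big(\frac{P^q+N^q}{2}\big)^{1/q}$ | $(N^{1-q},\ P^{1-q})$ | $2-q$ |
| Power mean, non-integer $q<1$ | as above | none | $\infty$ |
| Min (Section 5) | $\min\{P,N\}$ | none | $\infty$ |

### 4.1 A Stateless Method with Polynomial Class Weights

A field of degree less than $k$ has an unbiased estimate from $k-1$ points. One further point supplies the gradient.

> **Algorithm 1. SPARE: Stateless PolynomiAl REweighting**
>
> **Input:** a field $(A,B)$ of degree less than $k$, a feasible set $\mathcal W$, a number of steps $S$
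>
> 1. Set $w_1=\Pi_{\mathcal W}(0)$.
> 2. For $t=1,\dots,S$:
>    - Receive fresh points $z_1,\dots,z_k$.
>    - Form $\hat A,\hat B$ from $A,B$ by replacing each monomial $P^iN^j$ with $\prod_{l=1}^{i}r^+(w_t;z_l)\prod_{l=i+1}^{i+j}r^-(w_t;z_l)$.
>    - Set $G_t=\hat A\,\nabla r^+(w_t;z_k)+\hat B\,\nabla r^-(w_t;z_k)$.
>    - Set $w_{t+1}=\Pi_{\mathcal W}(w_t+G_t/\sqrt t)$.
> 3. Return $\bar w=\frac1S\sum_{t=1}^Sw_t$.

For the F$_1$-measure, the whole update direction is
$$\big(1+\theta-\theta\,r^-(w;z_1)\big)\nabla r^+(w;z_2)+\theta\,r^+(w;z_1)\,\nabla r^-(w;z_2).$$
There are no epochs and no challenge level. Note that the underlying field is not a gradient field.

The quality of a field is measured by how much improvement it can overlook.

**Definition 3 (Gap of a Field).** For any link function $\Psi$, let
$$\operatorname{gap}(V)=\sup\{\Psi(u')-\Psi(u):\ u,u'\in Q,\ \langle V(u),u'-u\rangle\le0\}.$$

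**Lemma 4.** *Let $\Psi$ be any link function.*

*(a) If $V$ has degree less than $k$ and nonnegative components on $Q$, then the rule used by SPARE has bias at most $\operatorname{gap}(V)$.*

*(b) For every $k$-point rule there is a field of degree at most $k$ whose gap is at most the bias of the rule.*

The proof is in Appendix A. Part (b) uses only linear classifiers in three dimensions, as do the lower bounds in Theorems 5 and 7.

### 4.2 The Least Batch Size

Lemma 4 leaves two things to prove. Its two parts differ by one degree. Also, a field of least degree might vanish somewhere in $Q$ and so create a spurious rest point. Both are dealt with in Appendix B, which proves the following.

**Theorem 5.** *Let $\Psi$ be smooth and $k\ge1$. Then $\operatorname{bias}_k(\Psi)=0$ if and only if $\Psi$ is quasi-concave and*
$$k\ge1+\deg\Psi.$$
*In that case a field of least degree in Definition 2 can be chosen positive on $Q$, and SPARE with this field has zero bias.*

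The proof works for any number $C$ of classes, with normalizing constants that depend on $C$. Thus the G-mean of $C$ class-wise rates needs exactly $C$ points, since its field is $(\prod_{j\ne i}u_j)_i$. The H-mean needs exactly $2C-1$, since its field is $(\prod_{j\ne i}u_j^2)_i$.

### 4.3 Convergence Analysis for SPARE

Whenever zero bias is possible, it comes with the usual stochastic gradient rate.

**Theorem 6.** *Let $\Psi$ be smooth and quasi-concave with $k=1+\deg\Psi<\infty$. Let $K\subset Q$ be a closed axis-parallel rectangle containing $u(\mathcal W)$. Run SPARE with the field from Theorem 5 on $T=kS$ points. Then, with probability at least $1-\delta$,*
$$\operatorname{err}(\bar w)\le C\sqrt{\frac{\log(e/\delta)}{T}},$$
*where $C$ depends only on $\Psi$, its field, $K$ and $p$.*

The proof, with an explicit constant, is in Appendix C. The bound is independent of the dimension. It covers concave and pseudo-linear measures by one argument, and it has none of the extra logarithmic factors in the guarantee for STAMP. The constant can grow as $K$ approaches the boundary of $Q$, so the result does not supersede the analysis of G-mean near that boundary in [14].

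## 5 The Min Performance Measure

For $\mathrm{Min}(P,N)=\min\{P,N\}$, the ideal class weights jump from $(1,0)$ to $(0,1)$ across the diagonal. The plug-in rule estimates which rate is smaller and ascends along that one. When $|P-N|\approx k^{-1/2}$, it picks the wrong class with constant probability, so its bias is of order $k^{-1/2}$.

### 5.1 The Optimal Bias

Only the ratio of the two weights affects the rest points, so the relevant approximants are rational functions. Let $E_m$ be the least uniform error in approximating $|x|$ on $[-1,1]$ by a ratio of real polynomials of degree at most $m$. Stahl [17] proved that $e^{\pi\sqrt m}E_m\to8$.

**Theorem 7.** *For every $k\ge2$,*
$$\tfrac1{32}E_{k+1}\le\operatorname{bias}_k(\mathrm{Min})\le\tfrac32E_{k-2}.$$
*In particular, $\operatorname{bias}_k(\mathrm{Min})=\Theta(e^{-\pi\sqrt k})$. The upper bound is achieved by SPARE with a suitable field.*

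The proof is in Appendix D. It also shows that the best of the first $S$ iterates has error at most $\frac32E_{k-2}+O(S^{-1/2})$ with high probability. The hidden constant depends on $k$, because the mean update can be tiny compared with its noise.

### 5.2 The Optimal Rate without Auxiliary State

We now show that no balance of bias against noise improves on the plug-in rule. A finite-time lower bound has to stop a method from reading a dual variable out of the low-order digits of its model. We therefore let it see the model only through rewards and gradients.

**Definition 8 (Stateless Reweighting Method).** Such a method starts at $w_1=\Pi_{\mathcal W}(0)$ and takes a fixed number of steps. Step $t$ draws a batch size $k_t$ from a distribution depending only on $t$, receives $k_t$ fresh points, and sets
$$w_{t+1}=\Pi_{\mathcal W}\Big(w_t+\sum_{i=1}^{k_t}c_{t,i}\nabla r(w_t;z_i)\Big).$$
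The real coefficients $c_{t,i}$ are arbitrary measurable functions of $t$, fresh randomness, the labels and rewards of the current batch at $w_t$, and the Gram matrix of its gradients. The output is a convex combination of the iterates with weights fixed in advance. The sample budget is $\sum_t\mathbb E k_t$.

This class includes SPARE with any field, plug-in gradients, and their jackknife and multilevel corrections. It allows clipped or normalized updates and any step size schedule. The output may be the last iterate.

**Theorem 9.** *There is an absolute constant $c>0$ with the following property. For every $T\ge1$ there are two instances in dimension $O(\sqrt T)$, differing only in $\mathcal D$, such that every stateless reweighting method with budget at most $T$ has expected Min error at least*
$$c\,T^{-1/4}$$
*on one of them. Conversely, a plug-in method has expected error $O(T^{-1/4})$ on all instances, with a constant depending only on $p$.*

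SPADE for Min departs from Definition 8 only by carrying one scalar between steps. Its $O(T^{-1/2})$ guarantee [14, Theorem 4] uses only that rewards are concave, bounded and Lipschitz in $w$. It therefore applies to these instances.

The proof is in Appendix E. The model has $n$ coordinates for each class, and the two groups compete for a bounded norm. The two instances differ by $O(n^{-1/2})$ in their rewards, and this decides which group has to be filled. About $n$ samples identify the right group. But filling it takes about $n$ separate pushes, and a stateless method cannot remember the answer between them. We show that this forces $T\gtrsim n^2$.

The rewards in this construction are concave and piecewise linear, but they are not functions of a single score $w^\top\mathbf x$. We do not know whether the exponent $1/4$ remains optimal for that subclass.

## A Proof of Lemma 4

**(a)** The points in a batch are independent, so the mean update is
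$$g(w)=A(u(w))\,\mathbb E\nabla r^+(w;z)+B(u(w))\,\mathbb E\nabla r^-(w;z).$$
The two expectations are supergradients of $P$ and $N$. Since $A,B\ge0$, for all $w,w'\in\mathcal W$ we have
$$\langle V(u(w)),\,u(w')-u(w)\rangle\le\langle g(w),\,w'-w\rangle.\tag{1}$$
At a rest point the right side is nonpositive, so $\operatorname{err}(w)\le\operatorname{gap}(V)$.

**(b)** Index the coordinates of $\mathbb R^2$ by the classes, and let $e_y$ be the corresponding basis vectors. Use models $w=(1,s)$ with $s\in\mathbb R^2$, and the reward $r(w;z)=y\,w^\top\mathbf x$.

For $u\in Q$, define $\mathcal D_u$ as follows. Given the label $y$, let $y\mathbf x=(1,e_y)$ with probability $u_y$, and $y\mathbf x=(0,e_y)$ otherwise. The model $(1,s)$ then has rates $u+s$.

The distribution $\mathcal D_u$ has four fixed atoms, whose probabilities are affine in $u$. Hence the mean update at $w_0=(1,0)$ is a polynomial in $u$ of degree at most $k$. Let $V(u)$ be its $s$-part.

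Suppose that $u'\in Q$ and $\langle V(u),u'-u\rangle\le0$. Take $\mathcal W$ to be the segment from $w_0$ to $(1,u'-u)$. This is a valid instance, $w_0$ is a rest point, and $\operatorname{err}(w_0)\ge\Psi(u')-\Psi(u)$. ∎

## B Proof of Theorem 5

We write $\Psi_i$ and $V_i$ for the components of $\nabla\Psi$ and $V$ belonging to class $i$.

**Lemma 10.** *If $\Psi$ is smooth and of finite degree, then a field of least degree in Definition 2 is, after a possible change of sign, a positive multiple of $\nabla\Psi$ at every point of $Q$.*

*Proof.* The components of $V$ have no nonconstant common factor. Otherwise, dividing by it would lower the degree and, by continuity, preserve the identities $V_i\Psi_j=V_j\Psi_i$.

Suppose that $V_i(u_0)=0$ for some $u_0\in Q$. For each $j$ we have $V_j=(\Psi_j/\Psi_i)V_i$, and the quotient is infinitely differentiable. Taking Taylor series shows that $V_i$ divides $V_j$ in the ring of formal power series at $u_0$.

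That ring is the completion $\hat{\mathcal O}$ of the local ring $\mathcal O$ of rational functions defined at $u_0$. Every ideal $I$ of a Noetherian local ring satisfies $I\hat{\mathcal O}\cap\mathcal O=I$, a standard consequence of Krull's intersection theorem. Therefore $q_jV_j=h_jV_i$ for some polynomials $q_j,h_j$ with $q_j(u_0)\ne0$.

An irreducible factor of $V_i$ that vanishes at $u_0$ cannot divide $q_j$. It therefore divides every $V_j$, which is a contradiction. So $V$ has no zero on the connected set $Q$, and the claim follows. ∎

**Sufficiency.** For a differentiable quasi-concave function,
$$\Psi(u')\ge\Psi(u)\ \Longrightarrow\ \langle\nabla\Psi(u),u'-u\rangle\ge0.\tag{2}$$
If $\Psi(u')>\Psi(u)$, we can apply (2) to $u'-\eta\nabla\Psi(u)$ for small $\eta>0$, which makes the conclusion strict. So the field of Lemma 10 has gap zero, and Lemma 4(a) applies.

**Necessity of quasi-concavity.** Suppose that $\operatorname{bias}_k(\Psi)=0$, and let $u$ lie on the segment between $u',u''\in Q$. For any field $V$, one of $u',u''$ lies in the set $\{v:\langle V(u),v-u\rangle\le0\}$. Hence
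$$\min\{\Psi(u'),\Psi(u'')\}-\Psi(u)\le\operatorname{gap}(V).$$
By Lemma 4(b), the right side can be made arbitrarily small.

**Necessity of the degree bound.** We keep the models and the reward of Appendix A, but make the gradient depend on extra parameters. Consider the open set of pairs $(u,\lambda)$ with $u\in Q$ and $0<\lambda_y<1-u_y$ for each class $y$. Given the label $y$, let
$$y\mathbf x=\begin{cases}(1,0)&\text{with probability }u_y,\\(0,e_y)&\text{with probability }\lambda_y,\\(0,0)&\text{otherwise.}\end{cases}$$
The model $(1,s)$ has rates $u+\lambda\circ s$, where $\circ$ is the coordinatewise product. For any $k$-point rule, the $s$-part of the mean update at $w_0$ is a polynomial in $(u,\lambda)$ of total degree at most $k$.

Take a sequence of rules with bias tending to zero, and let $g^{(n)}$ be these polynomials. They are nonzero for large $n$. Otherwise $w_0$ would be a rest point on a fixed segment along which both rates increase. Rescale each by a positive constant so that its coefficient vector has unit norm. Along a subsequence, they converge to a polynomial $g\ne0$.

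Fix $(u,\lambda)$ and a direction $s$ with $\langle g(u,\lambda),s\rangle<0$, and let $\eta>0$ be small. For all large $n$ in the subsequence, $w_0$ is a rest point of the $n$-th rule on the segment from $w_0$ to $(1,\eta s)$. It follows that $\Psi(u+\eta\lambda\circ s)\le\Psi(u)$. Letting $\eta\to0$ gives $\langle\lambda\circ\nabla\Psi(u),s\rangle\le0$.

This holds for every such $s$, so $g(u,\lambda)$ is a multiple, possibly zero, of $\lambda\circ\nabla\Psi(u)$. That is,
$$g_i(u,\lambda)\,\lambda_j\Psi_j(u)=g_j(u,\lambda)\,\lambda_i\Psi_i(u).$$
Taking $j\ne i$ and letting $\lambda_i\to0$ shows that $g_i$ vanishes on an open part of the hyperplane $\lambda_i=0$. So $\lambda_i$ divides $g_i$.

The polynomials $g_i/\lambda_i$ have degree at most $k-1$, and together they form a vector parallel to $\nabla\Psi(u)$. Fix a value of $\lambda$ for which they are not all zero as polynomials in $u$. For each $u\in Q$ the parallelism is a polynomial identity in $\lambda$, so it holds at this value too. Hence $\deg\Psi\le k-1$. ∎

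## C Proof of Theorem 6

Let $w^*$ be optimal, and put $u^*=u(w^*)$, $u_t=u(w_t)$ and $\Delta_t=\langle V(u_t),u^*-u_t\rangle$. The updates satisfy $\|G_t\|\le\Gamma$ for a constant $\Gamma$ depending only on $V$ and $p$.

Since $\mathcal W$ has diameter at most $4$, the regret bound for projected gradient steps of size $1/\sqrt t$ [19, Theorem 1] gives
$$\sum_{t=1}^S\langle G_t,w^*-w_t\rangle\le(8+\Gamma^2)\sqrt S.$$
Each summand lies in $[-4\Gamma,4\Gamma]$, and by (1) its conditional mean is at least $\Delta_t$. By the Azuma–Hoeffding inequality, with probability at least $1-\delta$,
$$\frac1S\sum_{t=1}^S\Delta_t\le\frac{8+\Gamma^2+8\Gamma\sqrt{\log(1/\delta)}}{\sqrt S}.\tag{3}$$
So far we have used only that $V$ is nonnegative.

On $K$, let the partial derivatives of $\Psi$ lie in $[\ell,L]$ with $\ell>0$, and let the components of $V$ be at least $\mu>0$.

*Individual iterates.* Consider the affine function $v\mapsto\langle V(u_t),v-u_t\rangle$. At $u^*$ it equals $\Delta_t$, which is nonnegative by (2). At the coordinatewise minimum of $u^*$ and $u_t$ it is nonpositive. So it vanishes at some $v\in K$ with $v\le u^*$ coordinatewise.

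As $V$ has gap zero, $\Psi(v)\le\Psi(u_t)$. Also $\Delta_t=\langle V(u_t),u^*-v\rangle\ge\mu\|u^*-v\|_1$. Therefore
$$\operatorname{err}(w_t)\le\Psi(u^*)-\Psi(v)\le\frac L\mu\Delta_t.$$

*The average.* Move from $u_t$ towards the coordinatewise maximum of $u_t$ and $u^*$. Along the way we reach a point $v_t\in K$ with $\Psi(v_t)=\Psi(u^*)$, and $\|v_t-u_t\|_1\le\operatorname{err}(w_t)/\ell$.

Let $\bar u$ and $\bar v$ be the averages of the $u_t$ and the $v_t$. Quasi-concavity gives $\Psi(\bar v)\ge\Psi(u^*)$, and concavity of the rewards gives $u(\bar w)\ge\bar u$ coordinatewise. Thus
$$\operatorname{err}(\bar w)\le L\|\bar v-\bar u\|_1\le\frac{L^2}{\ell\mu}\cdot\frac1S\sum_{t=1}^S\Delta_t,$$
and (3) completes the proof. ∎

## D Proof of Theorem 7

Throughout, $x=N-P$.

**Upper bound.** Put $E=E_{k-2}$. Let $R=f/q$ be a best rational approximant of $|x|$ of degree at most $k-2$, written so that $q>0$ on $[-1,1]$. Define
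$$A=q(x)\,\big(R(x)+2E+x\big),\qquad B=q(x)\,\big(R(x)+2E-x\big).$$
These are polynomials of degree at most $k-1$. They are positive, because
$$|x|+E\le R(x)+2E\le|x|+3E.$$

Let $\omega=(A,B)/(A+B)$, evaluated at $u$. The weight that $\omega$ puts on the larger coordinate of $u$ is $(R+2E-|x|)/(2(R+2E))$. Hence
$$\langle\omega,u\rangle-\mathrm{Min}(u)=|x|\,\frac{R+2E-|x|}{2(R+2E)}\le\tfrac32E.$$
Since $\mathrm{Min}(u')\le\langle\omega,u'\rangle$ for every $u'$, we obtain
$$\mathrm{Min}(u')-\mathrm{Min}(u)\le\langle\omega,u'-u\rangle+\tfrac32E.\tag{4}$$
So the gap is at most $\frac32E$, and Lemma 4(a) applies. Since $A+B$ is bounded away from zero, (3) and (4) also give the bound on the best iterate stated in Section 5.1.

**Lower bound.** By Lemma 4(b), it suffices to bound the gap of a field $(A,B)$ of degree at most $k$. Since $E_{k+1}\le\frac12$, we may assume that the gap is less than $\frac1{16}$. Choose any $\epsilon$ with $\operatorname{gap}(V)<\epsilon\le\frac1{16}$.

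Restrict $A$ and $B$ to the points $u=(\frac{1-x}2,\frac{1+x}2)$ with $|x|\le\frac14$. Every displacement $s$ that stays in $Q$ and raises Min by at least $\epsilon$ must satisfy $As_1+Bs_2>0$.

The displacements $(\frac18,\frac1{16})$ and $(\frac1{16},\frac18)$ give $2A+B>0$ and $A+2B>0$. Consequently
$$A+B>0,\qquad|A-B|\le3(A+B),\qquad\max\{A,B\}\le2(A+B).$$
Consider the rational function $R(x)=x(A-B)/(A+B)$, which has degree at most $k+1$.

- If $|x|\le2\epsilon$, then $\big|R(x)-|x|\big|\le4|x|\le8\epsilon$.
- If $x\ge2\epsilon$, the displacements $(\epsilon,\pm x/2)$ give $x|B|<2\epsilon A$. So $|R(x)-x|=2x|B|/(A+B)\le8\epsilon$.
- The case $x\le-2\epsilon$ is symmetric.

Thus $4R(x/4)$ approximates $|x|$ on $[-1,1]$ to within $32\epsilon$, which gives $\epsilon\ge E_{k+1}/32$. Letting $\epsilon$ decrease to the gap finishes the proof. ∎

## E Proof of Theorem 9

### E.1 The two instances

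Let $m=\lceil64\sqrt T\rceil$, $n=64m$ and $\gamma=n^{-1/2}$. Write models as $w=(a,b)\in\mathbb R^n\times\mathbb R^n$, and let
$$\mathcal W=\{w:\ w\ge0,\ \|w\|\le1\}.$$
In instance $\sigma\in\{+1,-1\}$, a point with label $y$ has the scalar feature $\mathbf x=\frac12-\sigma y\gamma+\xi$. The noise $\xi$ is independent of $y$ and has density $f(\xi)=\cos^2(\pi\xi/2)$ on $[-1,1]$. The reward is
$$r(w;z)=\begin{cases}\mathbf x+\min_ja_j&\text{if }y=+1,\\\mathbf x+\min_jb_j&\text{if }y=-1.\end{cases}$$
Its supergradient is the basis vector of the first minimizing coordinate. Both minima lie in $[0,\gamma]$, so these are valid instances.

When $\sigma=+1$, the smaller rate is always $P=\frac12-\gamma+\min_ja_j$, and its maximum is $\frac12$. The case $\sigma=-1$ is symmetric. Define
$$X^+(w)=1-\gamma\sum_ja_j,\qquad X^-(w)=1-\gamma\sum_jb_j.$$
These functions are affine, and they are nonnegative on $\mathcal W$ by the Cauchy–Schwarz inequality. A minimum is at most an average, so in instance $\sigma$ we have
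$$\operatorname{err}(w)\ge\gamma X^\sigma(w).\tag{5}$$

Let $\alpha_t$ and $\beta_t$ be the sums of the coefficients $c_{t,i}$ over the positive and the negative points of batch $t$. Step $t$ adds $\alpha_t$ to a smallest coordinate of $a$, and $\beta_t$ to a smallest coordinate of $b$. The projection then clips negative coordinates to zero and multiplies the result by a factor $\kappa_t\in(0,1]$.

### E.2 What success requires

A *rise* of a real sequence is an interval of consecutive steps on which its sum is at least $\gamma/2$. For an interval $I$, let $U(\alpha;I)$ be the largest number of disjoint rises of $\alpha$ inside $I$.

Fix a number of steps $S$, and call the intervals $\{\tau+1,\dots,S\}$ *terminal*. Let $\mathcal E^+$ be the event that some terminal interval $I$ satisfies
$$U(\alpha;I)\ge4m\quad\text{and}\quad U(\beta;I)\le m/4.$$
Define $\mathcal E^-$ by exchanging $\alpha$ and $\beta$. Put $\delta_0=2^{-23}$.

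**Lemma 11.** *For arbitrary real sequences $\alpha,\beta$, if $X^\sigma(w_{S+1})\le\delta_0$, then $\mathcal E^\sigma$ holds.*

*Proof.* Take $\sigma=+1$ and write $w_{S+1}=(a,b)$. Expanding the square gives
$$\|a-\gamma\mathbf 1\|^2+\|b\|^2\le2X^+(w_{S+1})\le2^{-22}.\tag{6}$$

*Removing the rescalings.* Put $\rho_t=\kappa_t\kappa_{t+1}\cdots\kappa_S$, with $\rho_{S+1}=1$. This sequence is nondecreasing. The vectors $(\tilde a_t,\tilde b_t)=\rho_tw_t$ have norm at most $\rho_t$. They start at $0$ and end at $(a,b)$. Step $t$ replaces a smallest coordinate $v$ of $\tilde a_t$ by $\max\{0,v+\rho_t\alpha_t\}$ and leaves the other coordinates unchanged. It acts on $\tilde b_t$ in the same way, with increment $\rho_t\beta_t$.

Write $v_{(1)}\le\dots\le v_{(n)}$ for the sorted coordinates of a vector. These dynamics have two properties.

1. Each of $v_{(2)},\dots,v_{(n)}$ is nondecreasing in time, since the $n-1$ largest entries survive every step.
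2. The sum of the coordinates changes by at least the increment, with equality unless the step is clipped.

Let $\tau$ be the last step with $\rho_\tau<\frac12$, or $0$ if there is none, and let $I=\{\tau+1,\dots,S\}$. On an interval $J\subseteq I$, summation by parts expresses $\sum_J\rho_t\alpha_t$ as a nonnegative combination of suffix sums of $\alpha$, with total weight at most $1$. It also expresses $\sum_J\beta_t$ as a nonnegative combination of prefix sums of $\rho\beta$, with total weight at most $2$. Hence, inside $I$:

3. Every rise of $\rho\alpha$ contains a rise of $\alpha$.
4. Every rise of $\beta$ contains an interval on which $\rho\beta$ sums to at least $\gamma/4$.

*The sequence $\beta$ has few rises.* By property 1 and (6), the smallest coordinate of $\tilde b_t$ never exceeds
$$b_{(2)}\le2^{-11}/\sqrt{n-1}\le\gamma/8.$$
By properties 1, 2 and 4, the sum of the $n-1$ largest coordinates of $\tilde b_t$ never decreases, and it gains at least $\gamma/4-\gamma/8$ on each rise of $\beta$ in $I$. By (6), its final value is at most $2^{-11}\sqrt n=2^{-11}n\gamma$. Therefore $U(\beta;I)\le2^{-8}n=m/4$.

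*The sequence $\alpha$ has many rises.* Define
$$\phi(s)=\min\{(s-\gamma/2)_+,\ \gamma/2\},\qquad\Phi(v)=\sum_{j\ge2}\phi(v_{(j)}).$$
The function $\phi$ is nondecreasing and $1$-Lipschitz, and $\phi(s)\le s^2/(2\gamma)$. Changing one coordinate changes $\Phi$ by at most $\gamma/2$.

If $\tau\ge1$, then $\|\tilde a_\tau\|<\frac12$, so
$$\Phi(\tilde a_{\tau+1})\le n\gamma/8+\gamma/2.$$
This also holds when $\tau=0$. On the other hand, (6) gives $\Phi(a)\ge n\gamma(\frac12-2^{-11})-\gamma/2$. So $\Phi(\tilde a_t)$ gains at least $n\gamma/4$ over $I$.

We claim that it gains at most $3\gamma/2$ over any interval that contains no rise of $\rho\alpha$. Split such an interval at its first clipped step, if there is one.

- Before that step, the coordinate sum gains less than $\gamma/2$. The smallest coordinate always lies in $[0,\gamma]$, so the sum of the others gains at most $3\gamma/2$. By property 1 and the Lipschitz bound, $\Phi$ gains no more than that.
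- From that step on, let $v_t$ be the value written at step $t$. The first of these values is $0$, and $v_t\le\max\{0,v_{t-1}+\rho_t\alpha_t\}$ afterwards. By induction, $v_t$ is either zero or bounded by a sum of consecutive increments from the interval. Thus $v_t<\gamma/2$ and $\phi(v_t)=0$, so $\Phi$ does not increase.

This proves the claim. Now cut $I$ from the left into pieces, closing each piece as soon as it contains a rise of $\rho\alpha$. A piece without its last step contains no rise, so $\Phi$ gains at most $2\gamma$ on each piece. There are therefore at least $n/8=8m$ pieces. All of them, except possibly the last, contain a rise. Property 3 now gives $U(\alpha;I)\ge8m-1\ge4m$. ∎

### E.3 Independent steps cannot serve both instances

**Lemma 12.** *If the pairs $(\alpha_t,\beta_t)$, $1\le t\le S$, are independent, then*
$$\min\{\Pr(\mathcal E^+),\Pr(\mathcal E^-)\}\le2e^{-m/8}.$$

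*Proof.* Going backwards from $S$, cut time into deterministic blocks. Close each block as soon as the probability that it contains a rise of $\alpha$ reaches $\frac12$. Let $I_\alpha$ be the union of the first $m$ closed blocks, or all of $\{1,\dots,S\}$ if fewer than $m$ are closed. Define $I_\beta$ in the same way from $\beta$.

Delete the closing step of each closed block in $I_\alpha$. This leaves at most $m$ intervals $J$, each of which contains a rise with probability less than $\frac12$. Scan $J$ until the first rise is completed, and apply the same bound to the independent remainder. By induction, $\Pr(U(\alpha;J)\ge j)\le2^{-j}$.

In a family of disjoint rises, at most $m$ contain a deleted step, and each of the others lies inside one interval $J$. So $U(\alpha;I_\alpha)-m$ is stochastically dominated by the number of heads before the $m$-th tail in tosses of a fair coin. Hoeffding's inequality gives
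$$\Pr\big(U(\alpha;I_\alpha)\ge4m\big)\le\Pr\big(\mathrm{Bin}(4m,\tfrac12)\ge3m\big)\le e^{-m/2}.\tag{7}$$

If $\alpha$ has fewer than $m$ closed blocks, then (7) already bounds $\Pr(\mathcal E^+)$. The same holds for $\beta$ and $\mathcal E^-$. In the remaining case both have $m$ closed blocks, and by symmetry we may assume that $I_\beta\subseteq I_\alpha$. The blocks of $I_\beta$ are independent, so
$$\Pr\big(U(\beta;I_\beta)\le m/4\big)\le\Pr\big(\mathrm{Bin}(m,\tfrac12)\le m/4\big)\le e^{-m/8}.\tag{8}$$
Every terminal interval is contained in $I_\alpha$ or contains $I_\beta$. Hence $\mathcal E^+$ implies one of the events in (7) and (8). ∎

### E.4 Change of measure

Let $\mathbb P_\sigma$ be the joint law, in instance $\sigma$, of the batch sizes, labels, observed rewards and internal randomness of the method. The Gram matrix has entries $\mathbf 1(y_i=y_j)$, so these variables determine all coefficients and iterates.

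Put $\tilde f=f+\gamma^2$ on $[-2,2]$, with $f$ extended by zero. Define a reference law $\mathbb P_0$ by showing the method, in place of each reward, $\frac12$ plus an independent draw from the density $\tilde f/(1+4\gamma^2)$. Because the method is stateless, the pairs $(\alpha_t,\beta_t)$ are independent under $\mathbb P_0$.

**Lemma 13.** $\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_0)\le4900\,T/n$.

*Proof.* Given the past and its label, an observed reward minus $\frac12$ has density $f_h=f(\cdot-h)$ for some $|h|\le2\gamma$. The function $\sqrt f$ is $\frac\pi2$-Lipschitz, and $\tilde f^{1/2}\ge\gamma$. Hence, on $[-2,2]$,
$$|f_h^{1/2}-\tilde f^{1/2}|\le5\gamma,\qquad f_h^{1/2}+\tilde f^{1/2}\le7\tilde f^{1/2}.$$
Using $\log s\le s-1$ and $\int(f_h-\tilde f)=-4\gamma^2$, the divergence contributed by one point is
$$\int f_h\log\frac{f_h}{\tilde f}+\log(1+4\gamma^2)\le\int_{-2}^{2}\frac{(f_h-\tilde f)^2}{\tilde f}\le4900\gamma^2.$$
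The chain rule completes the proof, since the expected number of points is at most $T$. ∎

**Lower bound.** Suppose that the expected error is at most $\gamma\delta_0/4$ in both instances. The output is a fixed convex combination of the iterates, and each $X^\sigma$ is affine. So (5) implies that some iterate $w_{S+1}$ satisfies
$$\mathbb E_+X^+(w_{S+1})+\mathbb E_-X^-(w_{S+1})\le\delta_0/2.$$
By Markov's inequality and Lemma 11, $\mathbb P_\sigma(\mathcal E^\sigma)\ge\frac12$ for both signs $\sigma$. By Lemma 12, one of the signs also has $\mathbb P_0(\mathcal E^\sigma)\le2e^{-m/8}$. For that sign, the data processing inequality gives
$$\mathrm{KL}(\mathbb P_\sigma\,\|\,\mathbb P_0)\ge\frac12\log\frac{e^{m/8}}2-\log2\ge\frac m{16}-2\ge2\sqrt T.$$
But $n\ge4096\sqrt T$, so Lemma 13 bounds the same divergence by $1.2\sqrt T$. This contradiction shows that the expected error exceeds $\gamma\delta_0/4$ in one of the instances. Since $n\le4160\sqrt T$, this is at least $cT^{-1/4}$.

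**Upper bound.** This is the standard plug-in analysis (compare [8]), which we include for completeness. For $T\ge4$, take $S=k=\lfloor\sqrt T\rfloor$. At each step, estimate $N-P$ from $k-1$ points. At the last point, take a step of size $1/\sqrt t$ along $\nabla r^+$ if the estimate is positive, and along $\nabla r^-$ otherwise.

By Markov's inequality, the probability of choosing the larger rate, multiplied by $|N-P|$, is $O(k^{-1/2})$. If $\omega_t$ is the vector of the two choice probabilities, the argument for (4) gives
$$\operatorname{err}(w_t)\le\langle\omega_t,u^*-u_t\rangle+O(k^{-1/2}).$$
By the regret bound in Appendix C, the first term averages to $O(S^{-1/2})$ in expectation. Since $\mathrm{Min}(u(w))$ is concave in $w$, the averaged model has expected error $O(S^{-1/2}+k^{-1/2})=O(T^{-1/4})$. ∎
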